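# The set-semidefinite representation of nonconvex quadratic programs under almost all linear constraints

Claude

*Autonomous unpublished manuscript*

Dickinson, Eichfelder and Povh showed that the set-semidefinite representation of a quadratic program over a set $\mathcal K$ can fail, and they gave assumptions under which it holds. In this paper we show that, for wide classes of sets, failure is confined to exceptional linear constraints.

Suppose first that there are no binary variables. For an arbitrary $\mathcal K$, the representation holds for all systems of linear inequalities outside a countable union of Lipschitz hypersurfaces. The same is true for one linear equation if $\mathcal K$ has finitely many connected components. In both cases the right-hand side is unrestricted when $\mathcal K$ is closed. For several equations we obtain generic exactness if $\mathcal K$ is semialgebraic, or closed and star-shaped, or satisfies a connectivity condition on its sections. Binary variables and fixed equations are allowed under closure conditions on the fixed part of the problem. Finally, for sets defined by several quadratic inequalities, we give a sharp eigenvalue condition under which no system of a given number of equations is exceptional.

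## 1 The question

Let $\mathcal K\subseteq\mathbb R^n$ be nonempty, $\mathcal B\subseteq\{1,\dots,n\}$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, where $m=0$ is allowed. For $Q\in\mathcal S^n$ and $c\in\mathbb R^n$, Eichfelder and Povh [10], extending Burer [6], compared

$$
\inf\{f(x):=x^\top Qx+2c^\top x\mid Ax=b,\ \ x_j\in\{0,1\}\ (j\in\mathcal B),\ \ x\in\mathcal K\}\tag{QP}
$$

with the conic problem

$$
\begin{aligned}
\inf\quad&\langle Q,X\rangle+2c^\top x\\
\text{s.t.}\quad&Ax=b,\quad \operatorname{Diag}(AXA^\top)=b\circ b,\quad x_j=X_{jj}\ (j\in\mathcal B),\\
&\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\in\mathcal C^*_{\{1\}\times\mathcal K}.
\end{aligned}\tag{QP$_C$}
$$

We write $|\cdot|$ for the Euclidean norm. For $S\subseteq\mathbb R^n$ put $\widehat S:=\operatorname{cl}\operatorname{cone}(\{1\}\times S)$, with $\widehat\emptyset:=\{0\}$. The asymptotic cone of $S$ is $S_\infty:=\{d\mid(0,d)\in\widehat S\}$. Note that $(1,x)\in\widehat S$ if and only if $x\in\operatorname{cl}S$; see also [3, Lemma 2.1.1]. By [10, Lemma 4], the closed cone in (QP$_C$) is

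$$
\mathcal C^*_{\{1\}\times\mathcal K}=\operatorname{conv}\{zz^\top\mid z\in\widehat{\mathcal K}\}.
$$

Let $\mathcal F$ be the feasible set of (QP), and let $L_\infty:=\mathcal K_\infty\cap\ker A$. We say that *the representation holds* if, for all $Q$ and $c$, we have $\operatorname{Val}(\mathrm{QP})=\operatorname{Val}(\mathrm{QP}_C)$ and the set of optimal matrices of (QP$_C$) is

$$
\operatorname{conv}\left\{\tbinom1x\tbinom1x^{\!\top}\,\middle|\,x\in\operatorname{cl}\mathcal F,\ f(x)=\operatorname{Val}(\mathrm{QP})\right\}
+\operatorname{conv}\left\{\tbinom0d\tbinom0d^{\!\top}\,\middle|\,d\in L_\infty,\ d^\top Qd=0\right\}.\tag{1}
$$

For closed $\mathcal K$ this is the conclusion of [8, Theorem 17], required for all objectives at once.

**Assumption 1** Every $x\in\mathcal K$ with $Ax=b$ satisfies $0\le x_j\le1$ for all $j\in\mathcal B$.

It was claimed in [10, Theorem 10] that Assumption 1 alone makes the optimal values equal. Dickinson, Eichfelder and Povh [8] disproved this. Their replacement, [8, Theorem 17], requires in addition that $\mathcal K$ is closed, that

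- (a) $d_j=0$ for all $d\in L_\infty$ and $j\in\mathcal B$, provided $Ax=b$ has a solution in $\mathcal K$,

and that one of the following is true:

- (b) $\operatorname{Val}(\mathrm{QP}_C)>-\infty$;
- (c) $\{\lambda\in\mathbb R\mid x+\lambda d\in\mathcal F\}$ is unbounded for all $x\in\mathcal F$ and $d\in L_\infty$.

They verify (a) and (c) when $\mathcal K$ is convex, bounded, or defined by one quadratic inequality.

Related reformulations, under conditions on boundedness or on asymptotic directions, appear in [4, 7, 15]. Kim, Kojima and Toh [12] give a necessary and sufficient criterion for a single instance, developed further in [1]. For a feasible problem with closed $\mathcal K$, under Assumption 1 and (a), it says that the values agree exactly when $\operatorname{Val}(\mathrm{QP})=-\infty$ or $d^\top Qd\ge0$ on $L_\infty$. The closest genericity result known to us is that of Guo, Wang and Zhou [11, Theorem 2.11]. They show that a basic semialgebraic set is closed at infinity, in the sense of Nie [13], when all of its defining polynomials are generic.

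These results do not say how often the representation fails over a *given* set $\mathcal K$. Condition (b) presupposes knowledge of the conic problem. Condition (c) can fail on an open set of data: take $\mathcal K=\{x\mid x_1^2+x_2^2=x_3^2\}$ and any plane that cuts it in a hyperbola. We therefore keep $\mathcal K$ fixed, possibly neither closed nor semialgebraic, and let only the linear constraints vary.

Three examples show the limits of what can be true. In each of them $\mathcal B=\emptyset$. Adding a nonnegative multiple of $dd^\top$ to $X$, with $d\in L_\infty$, then preserves feasibility in (QP$_C$), so that

$$
\mathcal F\neq\emptyset,\quad d\in L_\infty,\quad d^\top Qd<0\quad\Longrightarrow\quad\operatorname{Val}(\mathrm{QP}_C)=-\infty.\tag{2}
$$

*Example 1* Let $1\le m<n$ and $\mathcal K=\{x\mid x_n=0\}\cup\operatorname{span}\{e_{n-m+1},\dots,e_n\}$. This is a closed connected semialgebraic cone. Let $H$ be the span of the columns $n-m+1,\dots,n-1$ of $A$. Suppose that the columns $n-m,\dots,n-1$ are linearly independent, that the last column lies in $H$, and that $b\notin H$.

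Then $\mathcal F=\{x\mid x_n=0,\ Ax=b\}\ne\emptyset$, and $L_\infty$ contains a vector with $d_n=1$. For $f(x)=-x_n^2$ the two values are $0$ and $-\infty$. These matrices $A$ form a smooth hypersurface, and so do these pairs $(A,b)$. For $m=1$ and $b<0$ the same failure occurs with the inequality $Ax\le b$, written with a slack variable.

*Example 2* Let $1\le m<n$. Let $\Lambda$ be the set of points with at least $n-m+1$ integer coordinates, and let $\mathcal K$ be the union of $\Lambda$ and the closed unit ball. Then $\mathcal K$ is closed and $\mathcal K_\infty=\mathbb R^n$. The set $A\Lambda$ is null in $\mathbb R^m$, because $\Lambda$ is a countable union of affine subspaces of dimension $m-1$. Hence $\mathcal F$ is nonempty and bounded for a set of $(A,b)$ of positive measure. For these data and $f(x)=-|x|^2$, the value of (QP) is finite and that of (QP$_C$) is $-\infty$.

If $m\geq2$, every section of $\mathcal K$ by an affine subspace $L$ of codimension at most $m-2$ has at most two components. Indeed, the hyperplanes $\{x_j=l\}$, $l\in\mathbb Z$, subdivide $L$ into a locally finite complex of polytopes, whose edge graph is connected. The set $\Lambda\cap L$ is a union of faces of this complex. It contains all edges, since $\dim L-1\ge n-m+1$, and so it is connected.

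*Example 3* Nikodym [14] constructed a set of full measure in the unit square such that through each of its points there is a line meeting the set in no other point. Let $N$ be a compact subset of it of positive measure, and consider the closed cone

$$\mathcal K=\{x\in\mathbb R^3\mid x_3=0\}\cup\operatorname{cone}(N\times\{1\}).$$

The matrices $A\in\mathbb R^{2\times3}$ whose kernel is spanned by $(y,1)$ for some $y\in N$ form a set of positive measure. For such an $A$, let $u$ be the direction of a Nikodym line through $y$, and put $b=A(u,0)$. The solutions of $Ax=b$ are the points $(u,0)+\tau(y,1)$, and only the one with $\tau=0$ lies in $\mathcal K$. For $f(x)=-x_3^2$ the two values are $0$ and $-\infty$.

## 2 Adding linear constraints

In this section we reduce the question to a geometric one. From now on (QP) is the fixed part of the problem, and further constraints will be added to it. Put

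$$
\mathcal Z:=\{(t,x)\in\widehat{\mathcal K}\mid Ax=tb,\ \ x_j(t-x_j)=0\ (j\in\mathcal B)\}.
$$

We always have $\widehat{\mathcal F}\subseteq\mathcal Z$. The first assumption below extends Assumption 1 to $\widehat{\mathcal K}$. The other two are versions of closedness at infinity.

**Assumption 2** We have $x_j(t-x_j)\ge0$ for all $j\in\mathcal B$ and all $(t,x)\in\widehat{\mathcal K}$ with $Ax=tb$.

**Assumption 3** $\mathcal Z\subseteq\widehat{\mathcal F}\cup(-\widehat{\mathcal F})$.

**Assumption 4** $\mathcal Z=\widehat{\mathcal F}$.

**Lemma 4**

1. *Let $m=0$. Assumptions 2–4 hold if $\mathcal B=\emptyset$. They also hold if, after reordering the coordinates, $\mathcal K=[0,1]^{\mathcal B}\times\mathcal K'$ for an arbitrary nonempty set $\mathcal K'$.*
2. *Let $\mathcal K$ be closed and $\mathcal F\ne\emptyset$, and let Assumption 1, (a) and (c) hold. Then Assumptions 2 and 3 hold. If $\mathcal K$ is also convex, then Assumption 4 holds.*

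*Proof* 1. If $\mathcal B=\emptyset$, then $\mathcal F=\mathcal K$ and $\mathcal Z=\widehat{\mathcal K}$. In the product case, $0\le x_j\le t$ on $\widehat{\mathcal K}$ for $j\in\mathcal B$. If $(1,x)\in\mathcal Z$, then $x\in\{0,1\}^{\mathcal B}\times\operatorname{cl}\mathcal K'=\operatorname{cl}\mathcal F$. If $(0,d)\in\mathcal Z$, then $d\in\{0\}\times\mathcal K'_\infty\subseteq\mathcal F_\infty$.

2. Assumption 2 follows from Assumption 1 for $t>0$, and from (a) for $t=0$. If $(1,x)\in\mathcal Z$, then $x\in\mathcal F$. If $(0,d)\in\mathcal Z$, then (c) gives $d\in\mathcal F_\infty$ or $-d\in\mathcal F_\infty$. For convex $\mathcal K$ we have $\mathcal F+\mathbb R_+d\subseteq\mathcal F$, so $d\in\mathcal F_\infty$. □

The next two results adapt the decomposition argument of [6] and [8, Lemma 7] to sets that need not be closed.

**Lemma 5** *Every matrix in $\operatorname{conv}\{zz^\top\mid z\in\mathcal Z\}$ with upper left entry $1$ is feasible for (QP$_C$). Under Assumption 2 there are no other feasible matrices.*

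*Proof* The first claim follows by substitution. For the second, write a feasible matrix as $\sum_iz_iz_i^\top$ with $z_i=(t_i,x^i)\in\widehat{\mathcal K}$. For each row $a_l^\top$ of $A$,

$$
\sum_i(a_l^\top x^i-b_lt_i)^2=a_l^\top Xa_l-2b_la_l^\top x+b_l^2=0,\tag{3}
$$

so $Ax^i=t_ib$ for all $i$. For $j\in\mathcal B$ we have $\sum_ix^i_j(t_i-x^i_j)=x_j-X_{jj}=0$, and each term is nonnegative by Assumption 2. Thus every $z_i$ lies in $\mathcal Z$. □

**Theorem 6** *Under Assumptions 2 and 3 the representation holds.*

*Proof* If $\mathcal F=\emptyset$, then $\mathcal Z=\{0\}$ and both problems are infeasible. Let $\mathcal F\ne\emptyset$. By Assumption 3, $(1,x)\in\mathcal Z$ if and only if $x\in\operatorname{cl}\mathcal F$. By Assumption 2, $(0,d)\in\mathcal Z$ if and only if $d\in L_\infty$. Lemma 5 therefore shows that the feasible matrices are the finite sums

$$
\sum_i\lambda_i\tbinom1{x^i}\tbinom1{x^i}^{\!\top}+\sum_l\tbinom0{d^l}\tbinom0{d^l}^{\!\top},\qquad \lambda_i>0,\quad\sum_i\lambda_i=1,\quad x^i\in\operatorname{cl}\mathcal F,\quad d^l\in L_\infty .
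$$

The objective value of such a matrix is $\sum_i\lambda_if(x^i)+\sum_l(d^l)^\top Qd^l$. If $d^\top Qd\ge0$ on $L_\infty$, this gives the equality of the values and (1).

Otherwise take $d\in L_\infty$ with $d^\top Qd<0$. By Assumption 3 there are $y^i\in\mathcal F$ and $\mu_i\downarrow0$ such that $\mu_iy^i$ converges to $d$ or to $-d$. Then $\mu_i^2f(y^i)\to d^\top Qd<0$. Both values are therefore $-\infty$, and both the optimal set and the set (1) are empty. □

For $G\in\mathbb R^{k\times n}$ and $h\in\mathbb R^k$, let (QP$^=$) be (QP) with the additional equations $Gx=h$. Let (QP$^\le$) be (QP) with the additional inequalities $Gx\le h$, written as $Gx+s=h$ with $(x,s)\in\mathcal K\times\mathbb R^k_+$. Both problems have the form (QP), so each has its own conic problem.

Let $\diamond$ stand for $=$ or $\le$. We call the system $Gx\diamond h$ *faithful* on $S\subseteq\mathbb R^n$ if the set $S':=\{x\in S\mid Gx\diamond h\}$ satisfies

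$$
\widehat{S'}=\{(t,x)\in\widehat S\mid Gx\diamond th\}.
$$

The inclusion $\subseteq$ always holds. The following facts are immediate from the definition.

- (F1) A system that is faithful on each of finitely many sets is faithful on their union.
- (F2) For closed $S$, the system is faithful if and only if every $d\in S_\infty$ with $Gd\diamond0$ lies in $S'_\infty$.
- (F3) If one system is faithful on $S$ and a second is faithful on $S'$, then the two together are faithful on $S$.

**Lemma 7** *Let Assumption 2 hold.*

1. *If Assumption 3 holds and $Gx=h$ is faithful on $\mathcal F$, then the representation holds for (QP$^=$).*
2. *If Assumption 4 holds and $Gx\le h$ is faithful on $\mathcal F$, then the representation holds for (QP$^\le$).*

*Proof* We check the hypotheses of Theorem 6 for the new problem, whose version of $\mathcal Z$ we denote by $\mathcal Z'$. In both cases Assumption 2 is inherited.

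1. The set $\mathcal Z'$ is the intersection of $\mathcal Z$ with the linear subspace $\{Gx=th\}$. Assumption 3 is thus inherited by faithfulness.

2. If $\mu_i(1,x^i)\to(t,x)$ with $\mu_i>0$, then $\mu_i(1,x^i,s/\mu_i)\to(t,x,s)$. Hence $\widehat{\mathcal K\times\mathbb R^k_+}=\widehat{\mathcal K}\times\mathbb R^k_+$, and

$$
\mathcal Z'=\{(t,x,th-Gx)\mid(t,x)\in\mathcal Z,\ Gx\le th\}.\tag{4}
$$

The injective linear map $(t,x)\mapsto(t,x,th-Gx)$ commutes with taking closed conic hulls. Assumption 4 and faithfulness therefore give Assumption 4 for (QP$^\le$). □

We call a subset of $\mathbb R^N$ *thin* if it is covered by countably many graphs of Lipschitz functions over hyperplanes. A thin set is Lebesgue null and meagre, and its Hausdorff dimension is at most $N-1$. For $p\in E\subseteq\mathbb R^N$ define the contingent cone $T_E(p)$ and the set $\operatorname{edge}E$ by

$$
\begin{aligned}
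T_E(p)&:=\{v\mid p+\varepsilon_iv_i\in E\text{ for some }\varepsilon_i\downarrow0,\ v_i\to v\},\\
\operatorname{edge}E&:=\{p\in E\mid T_E(p)\ne\mathbb R^N\}.
\end{aligned}
$$

A *rational ball* is an open ball with rational centre and radius. The following fact is classical; see [16, Chapter IX].

**Lemma 8** *For every $E\subseteq\mathbb R^N$, the set $\operatorname{edge}E$ is thin.*

*Proof* For each $p\in\operatorname{edge}E$ there are a rational ball $V$ with $0\notin\operatorname{cl}V$ and an $l\in\mathbb N$ such that $p+\varepsilon v\notin E$ for all $v\in V$ and $0<\varepsilon<1/l$. Split the points belonging to a given pair $(V,l)$ into countably many pieces of diameter less than $\operatorname{dist}(0,V)/l$.

No difference of two points of one piece lies in the open cone generated by $V$, or in its negative. The piece is therefore the graph of a Lipschitz function on a subset of the hyperplane orthogonal to the centre of $V$. This function has a Lipschitz extension to the whole hyperplane. □

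## 3 Main theorem

We now show that generic systems are faithful, beginning with inequalities.

**Lemma 9** *Let $S\subseteq\mathbb R^n$ be arbitrary. Then $Gx\le h$ is faithful on $S$ for all $(G,h)$ outside a thin set. If $S$ is closed, it is faithful for all $G$ outside a thin set and all $h$.*

*Proof* For $\Gamma\subseteq\mathbb R^N$ and a rational ball $U$, let $E_U$ be the set of $M\in\mathbb R^{k\times N}$ for which no $z\in\Gamma\cap U$ satisfies $Mz<0$ componentwise. Let $M$ lie outside the thin set $\bigcup_U\operatorname{edge}E_U$. We claim that every nonzero $z\in\Gamma$ with $Mz\le0$ is a limit of points $z'\in\Gamma$ with $Mz'<0$.

If not, then $M\in E_U$ for some $U\ni z$. Let $e$ be the all-ones vector. For all $V$ close to $-ez^\top$ and all $\varepsilon>0$ we have $(M+\varepsilon V)z<0$. Hence $-ez^\top\notin T_{E_U}(M)$, contrary to the choice of $M$.

For the first assertion take $\Gamma=\widehat S$ and $M=(-h\ \ G)$. If $Mz'<0$ and $\mu_i(1,x^i)\to z'$ with $x^i\in S$ and $\mu_i>0$, then $Gx^i<h$ for large $i$. So $z'\in\widehat{S'}$, and hence $z\in\widehat{S'}$.

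For the second take $\Gamma=S_\infty$ and $M=G$. If $Gz'<0$ and $\mu_ix^i\to z'$ with $x^i\in S$ and $\mu_i\downarrow0$, then for every $h$ we have $Gx^i<h$ for large $i$. Now apply (F2). □

For equations we show that too many unfaithful hyperplanes would disconnect $S$. We use the following observation. For a unit vector $z$ and $\rho>0$, there are $\eta>0$ and vectors $v_1,\dots,v_\ell$, with $\ell\ge1$, such that

$$
v_i^\top z>2\eta\ \text{ for all }i,\qquad\min_iv_i^\top w<-2\eta\ \text{ for all unit vectors }w\text{ with }|w-z|=\rho.\tag{5}
$$

Indeed, $z-w$ has positive inner product with $z$ and negative inner product with $w$. By compactness, finitely many such vectors, together with $z$ itself, suffice.

**Lemma 10** *If $S\subseteq\mathbb R^n$ has finitely many connected components, then $g^\top x=h$ is faithful on $S$ for all $(g,h)\in\mathbb R^n\times\mathbb R$ outside a thin set.*

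*Proof* Every system is faithful on a set with at most one point. By (F1) we may thus assume that $S$ is connected and has at least two points. The set

$$\Sigma:=\{(1,x)/|(1,x)|\mid x\in S\}$$

is connected. With $p=(-h,g)$, faithfulness means that $(\operatorname{cl}\Sigma)\cap p^\perp=\operatorname{cl}(\Sigma\cap p^\perp)$. For a rational ball $U$ put $E_U:=\{p\mid\Sigma\cap U\cap p^\perp=\emptyset\}$.

Suppose that $p$ is not faithful. Then there are $z\in(\operatorname{cl}\Sigma)\cap p^\perp$ and $U\ni z$ with $p\in E_U$. By Lemma 8 it suffices to show that $p\in\operatorname{edge}E_U$. Assume instead that $T_{E_U}(p)=\mathbb R^{n+1}$.

Choose a closed ball $D\subseteq U$ with centre $z$ and radius $\rho>0$ such that $\Sigma\not\subseteq D$, and take $\eta,v_1,\dots,v_\ell$ as in (5). Since $\pm v_i\in T_{E_U}(p)$, there are

$$
p_i^\pm=p\pm\varepsilon_i^\pm v_i^\pm\in E_U,\qquad\varepsilon_i^\pm>0,\quad|v_i^\pm-v_i|<\eta .
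$$

Define the open set

$$
W:=\{w\mid(p_i^+)^\top w>0>(p_i^-)^\top w\ \text{ for all }i\}.
$$

It contains $z$, because $p^\top z=0$. Every $w\in W$ satisfies $(\varepsilon_i^+v_i^++\varepsilon_i^-v_i^-)^\top w>0$ for all $i$. By (5), $W$ therefore contains no unit vector on the boundary of $D$.

It follows that $\Sigma\cap D\cap W$ is open in $\Sigma$. It is also closed in $\Sigma$, because none of the functions $w\mapsto(p_i^\pm)^\top w$ vanishes on $\Sigma\cap D$. It is nonempty, as $z\in\operatorname{cl}\Sigma$, and it is not all of $\Sigma$. This contradicts connectedness. □

For closed sets, a second step removes all restrictions on $h$.

**Lemma 11** *If $S\subseteq\mathbb R^n$ is closed and has finitely many connected components, then $g^\top x=h$ is faithful on $S$ for all $g$ outside a thin set and all $h\in\mathbb R$.*

*Proof* The components are closed, so by (F1) we may assume that $S$ is connected. Consider a rational ball $U$, an integer $R\ge1$ and a bounded open interval $J$ with rational endpoints. Put

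$$S_{U,R}:=\{x\in S\mid|x|\ge R,\ x/|x|\in U\}.$$

Let $E_{U,R,J}$ be the set of $g$ such that, for some $h\in J$, no point of $S_{U,R}$ satisfies $g^\top x=h$. Let $g$ lie outside the union of the sets $\operatorname{edge}E_{U,R,J}$, which is thin.

Suppose that $g^\top x=h$ is not faithful for some $h$. By (F2) there are a unit vector $d\in S_\infty$ with $g^\top d=0$, a rational ball $U\ni d$ and an $R$ such that no point of $S_{U,R}$ satisfies $g^\top x=h$. Increasing $R$, we may assume that $S$ contains a point of norm less than $R$. For every $J\ni h$ we have $g\in E_{U,R,J}$, and the contingent cone of this set at $g$ is $\mathbb R^n$.

Choose $\rho>0$ so that the closed ball of radius $\rho$ about $d$ lies in $U$, and define the closed set

$$
N:=\{x\mid|x|\ge R,\ \ |\,x/|x|-d\,|\le\rho\}.
$$

Take $\eta,v_1,\dots,v_\ell$ as in (5) for $z=d$, and put $v_0:=v_1$. Given $i\in\{0,\dots,\ell\}$ and an interval $J\ni h$, we can find vectors

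$$
g_i^\pm=g\pm\varepsilon_i^\pm v_i^\pm,\qquad\varepsilon_i^\pm>0,\quad|v_i^\pm-v_i|<\eta,
$$

arbitrarily close to $g$, and numbers $h_i^\pm\in J$, such that the hyperplanes $(g_i^\pm)^\top x=h_i^\pm$ miss $S\cap N$. For such a choice put

$$
W_i:=\{x\mid(g_i^+)^\top x>h_i^+,\ \ (g_i^-)^\top x<h_i^-\}.
$$

First make these choices for $i=1,\dots,\ell$, using one fixed interval of length $\gamma$. Let $x\in W_1\cap\dots\cap W_\ell$ be nonzero with $|\,x/|x|-d\,|=\rho$. By (5), for some $i\geq 1$,

$$
-\gamma<h_i^+-h_i^-<(g_i^+-g_i^-)^\top x<-\eta(\varepsilon_i^++\varepsilon_i^-)|x|.
$$

Such points are therefore bounded. Hence there is an $R'\ge R$ such that all boundary points of $N$ in $W_1\cap\dots\cap W_\ell$ have norm at most $R'$.

The set $Y:=\{x\in S\cap N\mid|x|\le R'\}$ is compact and contains no solution of $g^\top x=h$. So $|g^\top x-h|\ge2\delta$ on $Y$ for some $\delta>0$. Now make the choice for $i=0$, using an interval of length less than $\delta$ and requiring $|g_0^\pm-g|<\delta/R'$. Every $x\in W_0$ with $|x|\le R'$ satisfies $|g^\top x-h|<2\delta$. Thus $W_0\cap Y=\emptyset$.

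Consequently the set

$$S^*:=S\cap N\cap W_0\cap\dots\cap W_\ell$$

contains no boundary point of $N$, and so it is open in $S$. It is closed in $S$, because the chosen hyperplanes miss $S\cap N$. We have $(g_i^+)^\top d>0>(g_i^-)^\top d$ for all $i$, so $S^*$ contains all points of $S$ of large norm whose direction is close to $d$. Such points exist, since $d\in S_\infty$. Finally, $S^*$ misses the point of $S$ of norm less than $R$. This contradicts connectedness. □

We turn to several equations. Call $S$ *$k$-tame* if it is a Borel set and, for each $i=0,\dots,k-1$, the set $\{x\in S\mid Gx=h\}$ has finitely many connected components for almost all $(G,h)\in\mathbb R^{i\times n}\times\mathbb R^i$. For $i=0$ this refers to $S$ itself. Semialgebraic sets and finite unions of convex Borel sets are $k$-tame for all $k$. So are the sets definable in an o-minimal structure on the real field [9].

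**Lemma 12** *If $S$ is $k$-tame, then $Gx=h$ is faithful on $S$ for almost all $(G,h)\in\mathbb R^{k\times n}\times\mathbb R^k$.*

*Proof* We first check that, for any Borel set $S$, the unfaithful pairs form a measurable set. Define $\Sigma$ as in Lemma 10, and put $\pi(Y):=\{(G,h)\mid Gx=th\text{ for some }(t,x)\in Y\}$. The set in question is

$$
\bigcup_U\big[\pi(U\cap\operatorname{cl}\Sigma)\setminus\pi(U\cap\Sigma)\big],
$$

where $U$ runs over the rational balls. It is Lebesgue measurable, since projections of Borel sets are.

We now use induction on $k$, the case $k=1$ being Lemma 10. For almost all choices of the first $k-1$ equations, they are faithful on $S$ and their solution set in $S$ has finitely many components. By Lemma 10, almost every last equation is faithful on that set. The claim follows from (F3) and Fubini's theorem. □

**Lemma 13** *If $S$ is closed and star-shaped, then $Gx=h$ is faithful on $S$ for almost all $(G,h)\in\mathbb R^{k\times n}\times\mathbb R^k$.*

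*Proof* A translation of $S$ changes $(G,h)$ by a measure-preserving shear. We may thus assume that $S$ is star-shaped about $0$, and then $S_\infty\subseteq S$. By the measurability just proved, it suffices to fix $h\ne0$ and show that almost every $G$ is faithful.

Let $U$ be a rational ball whose centre $u$ satisfies $u^\top d>0$ on $U$. Let $E_U$ be the set of $G$ such that $G(S_\infty\cap U)$ contains $0$ but no positive multiple of $h$. It is a difference of two $\sigma$-compact sets.

Suppose that $G\in E_U$, with $Gd=0$ and $d\in S_\infty\cap U$. For $\tau>0$ we have $(G+\tau hu^\top)d=\tau(u^\top d)h$, so $G+\tau hu^\top\notin E_U$. Thus every line in the direction $hu^\top$ meets $E_U$ at most once, and $E_U$ is null.

Let $G$ lie in none of the sets $E_U$, and let $d\in S_\infty\setminus\{0\}$ satisfy $Gd=0$. Then there are $d^i\in S_\infty$ with $d^i\to d$ and $Gd^i=\tau_ih$, where $\tau_i>0$. Here $\tau_i\to0$ and $d^i/\tau_i\in S'$, so $d\in S'_\infty$. Now apply (F2). □

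**Lemma 14** *Let $S$ be closed and described by a Boolean combination of sign conditions on at most $\sigma$ polynomials of degree at most $\delta$, where $\sigma,\delta\ge2$. There is a nonzero polynomial $\Phi$ on $\mathbb R^{k\times n}$, of degree at most $(\sigma\delta)^{(n+k)^{O(1)}}$, such that $Gx=h$ is faithful on $S$ for all $h$ whenever $\Phi(G)\ne0$.*

*Proof* Let $E$ be the set of $G$ that are unfaithful for some $h$. By (F2), $G\in E$ if and only if there are $h$, a unit vector $d\in S_\infty\cap\ker G$ and a $\rho>0$ such that

$$
\text{no }x\in S\text{ and }\mu\in(0,\rho)\text{ satisfy }Gx=h\text{ and }|\mu x-d|<\rho.\tag{6}
$$

Thus $E$ is semialgebraic. Suppose that it has an interior point. By semialgebraic choice and cell decomposition [9, Chapters 3 and 6], we can choose $h(G)$, $d(G)$ and $\rho(G)$ continuously on a closed ball $O\subseteq E$ of positive radius. Let $G_0$ be its centre.

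Take $x^i\in S$ with $|x^i|\to\infty$ and $x^i/|x^i|\to d(G_0)$. Since $G_0d(G_0)=0$, the continuous maps

$$
G\mapsto G_0+\frac{(h(G)-G_0x^i)(x^i)^\top}{|x^i|^2}
$$

converge to the constant $G_0$ uniformly on $O$. For large $i$, Brouwer's theorem gives fixed points $G_i\in O$. They satisfy $G_i\to G_0$ and $G_ix^i=h(G_i)$. For large $i$ the pair $x=x^i$, $\mu=1/|x^i|$ then violates (6) for $G_i$. Hence $E$ has empty interior.

The condition $G\in E$ is a formula in $kn$ free variables, with three quantifier blocks of size $O(n+k)$. It involves $O(\sigma+k)$ polynomials of degree at most $\max\{\delta,4\}$. By [5, Theorem 14.16], it is equivalent to a quantifier-free formula in which the number and the degrees of the polynomials are at most $(\sigma\delta)^{(n+k)^{O(1)}}$.

Let $\Phi$ be the product of the nonzero polynomials in that formula. A point of $E$ with $\Phi\ne0$ would be an interior point of $E$, so $\Phi$ vanishes on $E$. □

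We can now state the main result.

**Theorem 15** *Let (QP) satisfy Assumption 2, and let $k\ge1$.*

*If Assumption 4 holds, then the representation holds for (QP$^\le$) in each of the following cases:*

1. *$\mathcal F$ is arbitrary, and $(G,h)$ lies outside a thin set;*
2. *$\mathcal F$ is closed, $G$ lies outside a thin set, and $h$ is arbitrary.*

*If Assumption 3 holds, then the representation holds for (QP$^=$) in each of the following cases:*

3. *$k=1$, $\mathcal F$ has finitely many connected components, and $(G,h)$ lies outside a thin set;*
4. *$k=1$, $\mathcal F$ is closed and has finitely many connected components, $G$ lies outside a thin set, and $h$ is arbitrary;*
5. *$\mathcal F$ is a finite union of sets each of which is $k$-tame or is closed and star-shaped, and $(G,h)$ lies outside a null set;*
6. *$\mathcal F$ is closed and semialgebraic, $G$ is not a zero of the polynomial $\Phi$ of Lemma 14, and $h$ is arbitrary.*

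*The exceptional sets depend only on $\mathcal F$ and $k$.*

*Conversely, suppose that $\mathcal F\ne\emptyset$, that $k\ge n+1$ and that Assumption 4 fails. Then the representation fails for (QP$^\le$) on a nonempty open set of pairs $(G,h)$.*

*Proof* Cases 1–6 follow from Lemma 7, together with Lemmas 9–14 for $S=\mathcal F$ and (F1).

For the converse, take a point of $\mathcal Z\setminus\widehat{\mathcal F}$. After scaling, it is either $(1,y)$ with $y\notin\operatorname{cl}\mathcal F$, or $(0,d)$ with $d\notin\mathcal F_\infty$. In both cases below we repeat rows to reach $k$ inequalities.

In the first case choose a simplex $\{Gx\le h\}$ that is disjoint from $\operatorname{cl}\mathcal F$ and satisfies $Gy<h$. The cone $\{(t,x)\mid Gx\le th\}$ meets $\widehat{\mathcal F}$ only at $0$. By compactness of the unit sphere this persists under small changes of $(G,h)$, and so does $Gy<h$. For all these data (QP$^\le$) is infeasible, whereas its conic problem is feasible by (4) and Lemma 5.

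In the second case choose a simplicial cone $\{Gx\le0\}$ that meets $\mathcal F_\infty$ only at $0$ and satisfies $Gd<0$. Choose $h>Gx^0$ for some $x^0\in\mathcal F$. These properties again persist under small changes. They make the feasible set of (QP$^\le$) nonempty and bounded, while $(0,d,-Gd)\in\mathcal Z'$ by (4). For the objective $-|x|^2$, the value of (QP$^\le$) is finite, and by Lemma 5 the value of its conic problem is $-\infty$. □

**Corollary 16** *For the problems*

$$\inf\{f(x)\mid x\in\mathcal K,\ Gx\le h\}\qquad\text{and}\qquad\inf\{f(x)\mid x\in\mathcal K,\ Gx=h\},$$

*cases 1–6 of Theorem 15 apply with $\mathcal F=\mathcal K$ and without Assumptions 2–4.*

*Proof* Apply Lemma 4 with $m=0$ and $\mathcal B=\emptyset$. □

By Lemma 4, the fixed part may also be a mixed-binary problem over $[0,1]^{\mathcal B}\times\mathcal K'$. In cases 3–6 it may be any feasible problem covered by [8, Theorem 17] through condition (c). Theorem 6 recovers those instances themselves.

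The examples of Section 1 show in what sense Theorem 15 is sharp.

- By Example 1, the exceptional sets can have codimension one, both for a single inequality and for any number $k<n$ of equations.
- By Example 2 with one equation, the hypothesis on components cannot be dropped from cases 3 and 4. With $k\geq 2$ equations, the same example shows that the condition for $i=k-1$ cannot be dropped from the definition of $k$-tameness. In particular, connectedness does not suffice for two equations.
- By Example 3, the right-hand side cannot be left arbitrary in case 5, even for closed cones and $k=2$.

Case 6 is quantitative. Draw the entries of $G$ independently and uniformly from finite sets of equal size at least $(\deg\Phi)/\theta$. By the Schwartz–Zippel lemma [17], the representation then holds for all $h$, $Q$ and $c$ simultaneously with probability at least $1-\theta$. The number of random bits needed is polynomial in $n$, $k$, $\log(\sigma\delta)$ and $\log(1/\theta)$. It does not depend on the coefficients that describe $\mathcal F$.

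## 4 Dealing with several quadratic inequality constraints

If $\mathcal K$ is defined by one quadratic inequality, then by [8, Section 4] no system of equations is exceptional. Here we obtain the same conclusion for several inequalities, under an eigenvalue condition. Let $C\subseteq\mathbb R^n$ be closed and convex, with recession cone $\operatorname{recc}C$, let $r\geq1$, and let

$$
\mathcal K=\{x\in C\mid x^\top P_ix+2p_i^\top x+\pi_i\le0\ \ (i=1,\dots,r)\}\neq\emptyset,
$$

where $P_i\in\mathcal S^n$. Put $V:=\ker A\cap\operatorname{recc}C\cap(-\operatorname{recc}C)$, which is a linear subspace.

**Assumption 5** For every convex combination $P$ of $P_1,\dots,P_r$, the restriction of the quadratic form of $P$ to $V$ has at least $r$ negative eigenvalues.

The next lemma is an instance of the index bounds for second-order conditions at abnormal points, as in Arutyunov [2]. We include a direct proof.

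**Lemma 17** *Let Assumption 5 hold, and let $d^\top P_id\le0$ for all $i$. Then there are points $d'\in d+V$ arbitrarily close to $d$ such that $d'^\top P_id'<0$ for all $i$.*

*Proof* Put $f_i(v):=(d+v)^\top P_i(d+v)$ for $v\in V$. Suppose that $\max_if_i\ge0$ on a closed ball of $V$ about $0$. For $\tau>0$ let $v_\tau$ minimize

$$
\varphi_\tau(v):=\tau\log\sum_ie^{f_i(v)/\tau}+|v|^4
$$

over this ball. Then $|v_\tau|^4\le\varphi_\tau(v_\tau)\le\varphi_\tau(0)\le\tau\log r$. So $v_\tau\to0$ as $\tau\downarrow0$, and $v_\tau$ is an interior point of the ball for small $\tau$.

Let $\lambda_i>0$ be proportional to $e^{f_i(v_\tau)/\tau}$ with $\sum_i\lambda_i=1$, and put $u_i:=\nabla f_i(v_\tau)-\sum_l\lambda_l\nabla f_l(v_\tau)$. The Hessian of $\varphi_\tau$ at $v_\tau$ is positive semidefinite, which gives

$$
2w^\top\Big(\sum_i\lambda_iP_i\Big)w+\frac1\tau\sum_i\lambda_i(u_i^\top w)^2+12|v_\tau|^2|w|^2\ge0\qquad(w\in V).
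$$

Since $\sum_i\lambda_iu_i=0$, the middle term vanishes on a subspace of $V$ of codimension at most $r-1$. The $r$-th smallest eigenvalue of $\sum_i\lambda_iP_i$ on $V$ is therefore at least $-6|v_\tau|^2$. Any limit point of the weights as $\tau\downarrow0$ contradicts Assumption 5. □

**Theorem 18** *For $\mathcal K$ as above, the representation holds under Assumptions 1 and 5. In particular, let $C=\mathbb R^n$, and let every convex combination of $P_1,\dots,P_r$ have at least $m+r$ negative eigenvalues. Then the representation holds for all $A\in\mathbb R^{m\times n}$, $b$ and $\mathcal B$ that satisfy Assumption 1.*

*Proof* If $Ax=b$ has no solution in the closed set $\mathcal K$, then (3) shows that both problems are infeasible. Otherwise let $x$ be any such solution, and let $d\in L_\infty$.

Then $d\in\operatorname{recc}C$. Dividing the constraints by squared norms along a sequence that defines $d$ gives $d^\top P_id\le0$ for all $i$. Take $d'$ as in Lemma 17. We have $d'\in\operatorname{recc}C\cap\ker A$, so for all large $\tau$ the point $x+\tau d'$ lies in $\mathcal K$ and solves the equations. Assumption 1 now forces $d'_j=0$ for $j\in\mathcal B$. Letting $d'\to d$ gives $d_j=0$, and so Assumption 2 holds.

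If $\mathcal F=\emptyset$, then $\mathcal Z$ has no point with $t>0$, and both problems are infeasible by Lemma 5. Otherwise take $x\in\mathcal F$ in the argument above. Then $x+\tau d'\in\mathcal F$ for large $\tau$, so $d'\in\mathcal F_\infty$, and hence $d\in\mathcal F_\infty$. Thus Assumption 4 holds and Theorem 6 applies.

For the last assertion, restriction to $\ker A$ lowers the number of negative eigenvalues by at most $m$. □

These sets need not satisfy condition (c). Take $\mathcal K=\{(x_1,x_2,y)\in\mathbb R^2\times\mathbb R^{m+2}\mid|x_1x_2|\le|y|^2\}$, with $m$ homogeneous equations in $y$. Theorem 18 applies with $r=2$. However, the line through $(0,1,0)$ in the direction $(1,0,0)\in L_\infty$ contains only one feasible point.

The threshold $m+r$ is best possible for all $r\ge2$ and $m\ge1$.

*Example 19* Use the variables $(u,y,w)\in\mathbb R\times\mathbb R^{r-1}\times\mathbb R^m$. Put $\ell_i(y):=y_i$ for $i<r$ and $\ell_r(y):=-\sum_{i<r}y_i$. There is a $\gamma>0$ such that $\max_i\ell_i(y)\ge\gamma|y|$ for all $y$. Let $\mathcal K$ be defined by

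$$
u\,\ell_i(y)-|y|^2-|w|^2+1\le0\qquad(i=1,\dots,r),
$$

let $\mathcal B=\emptyset$, and impose the $m$ equations $w=0$. Every convex combination of the quadratic parts is negative definite on $\{u=0\}$, and so has at least $m+r-1$ negative eigenvalues.

The point $(0,y,0)$ is feasible when $|y|\ge1$. Every feasible point satisfies $y\ne0$ and $\gamma|u||y|\le|y|^2$, so $f:=|y|^2-\gamma^2u^2$ is nonnegative on $\mathcal F$. On the other hand, $(u,0,w)\in\mathcal K$ for all $u$ when $|w|=1$. Hence $(1,0,0)\in L_\infty$, and $\operatorname{Val}(\mathrm{QP}_C)=-\infty$ by (2).

## 5 Conclusion

The representation claimed in [10] is false in general, as shown in [8]. Corollary 16 shows that, in the absence of binary variables, it is true over every set for almost all systems of linear inequalities, and over every connected set for almost every linear equation. Theorem 15 extends this to several equations under the stated conditions on the set. It also covers binary variables and fixed equations under Assumptions 2–4. These are statements about generic data, and they do not decide whether a given instance is exceptional. For sets defined by several quadratic inequalities, Theorem 18 excludes exceptional equations altogether, under an eigenvalue bound that cannot be lowered.
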